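# Price Expectations, Feedback Graphs, and the Limits of Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider cobweb markets with prices in the unit cube, independent identically distributed shocks, and continuous expected prices. A directed graph records the cross-price effects allowed, and a loop exempts a good from an own-price monotonicity condition. For each graph we determine what a learning rule can guarantee over all such markets. Some rule converges almost surely to a rational expectations equilibrium in all of them if and only if every good on a cycle has exactly one incoming arc. Otherwise the success probability of every rule has infimum zero. Some rule has positive success probability in all of them if and only if each strong component has a good lying on all its cycles. Otherwise every rule fails almost surely in some market. The lower bounds use additive noise with a density, and they cover randomized rules with unlimited memory.

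*Key words:* cobweb models, adaptive learning, rational expectations, stochastic approximation, interaction graph, lower bounds.

## 1. INTRODUCTION

Producers of $N$ perishable goods commit their output before it is sold. At time $t$ they hold price forecasts $x^t\in X:=[0,1]^N$. A shock $\xi^t$ is then drawn, and the market clears at prices $p^t=p(x^t,\xi^t)\in X$. The function $p$ is measurable, the shocks are independent and identically distributed, and the expected price
$$f(x):=Ep(x,\xi)$$
is assumed continuous. Forecasts are rational at the fixed points of $f$, which we call *equilibria*.

Flåm and Kaniovski [7] apply stochastic approximation theory [2] to the rule
$$x^{t+1}=(1-\lambda_t)x^t+\lambda_tp^t,\qquad \sum\lambda_t=\infty,\quad\sum\lambda_t^2<\infty. \tag{1}$$
With one good it converges almost surely to an equilibrium. With two goods they obtain the same conclusion under the own-price condition
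$$\partial f_n/\partial x_n<1\quad\text{for each } n, \tag{2}$$
provided these derivatives are continuous, the equilibria are isolated, and $\dot x=f(x)-x$ has unique integral curves. For more goods they point out that prices may cycle. Cycling, however, discredits only one rule, and more ingenious producers might do better. This leads to the question:

(\*) *Which patterns of price effects allow some rule to learn an equilibrium in every market having that pattern?*

A pattern is a directed graph $G$ on the goods, with loops allowed. A market belongs to the class $M(G)$ if

- for $m\ne n$, the function $f_n$ does not depend on $x_m$ unless $m\to n$ is an arc;
- $x_n-f_n(x)$ is strictly increasing in $x_n$ unless $n$ has a loop.

The second requirement is a derivative-free version of (2). A loop counts both as a cycle and as an incoming arc. Two conditions turn out to be decisive:

**(A)** *Every good on a cycle has exactly one incoming arc.*

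**(B)** *Every strong component has a good lying on all the cycles of that component.*

Condition (A) implies (B). With success meaning convergence to a single equilibrium, the answer to (\*) is as follows.

| Graph | What can be guaranteed over $M(G)$ |
|---|---|
| (A) holds | Some rule succeeds almost surely in every market (Theorem 1). |
| (B) holds, (A) fails | Some rule has positive success probability in every market (Theorem 2), but no rule keeps it bounded away from zero (Theorem 3). |
| (B) fails | Every rule has success probability zero in some market (Theorem 5). |

For two interacting goods, the three rows correspond to imposing the own-price condition on both goods, on one, and on neither. For three or more freely interacting goods the last row applies even under (2). So the boundary between two and three goods found in [7] binds all rules. Yet dimension is not the real obstacle. A feedback cycle of any length can be learned, whereas a single looped good that also responds to one exogenous price cannot.

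Well-known impossibility theorems for economic dynamics restrict the dynamics: to finitely much local information [18], to uncoupled adjustment [9], or to continuous deterministic flows and maps [16]. Query lower bounds for fixed points [4], [11] concern algorithms that must stop. Results on the noncomputability of Brouwer fixed points [1], [3], [17] concern effective procedures. Our rules are subject to none of these restrictions, and they may revise their answer forever. On the positive side, planar convergence without isolated equilibria is known for smooth area-contracting flows [14]; see [5] for best-response dynamics. Theorem 1 instead deals with noisy observations, merely continuous responses, and cycles of any length. We know of no earlier classification like the one above.

Section 2 fixes the assumptions and prepares the lower bounds. Section 3 constructs the rules, Section 4 proves that they cannot be improved, and Section 5 concludes.

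## 2. ASSUMPTIONS AND PRELIMINARIES

Throughout, $|\cdot|$ is the maximum norm, $h(x):=f(x)-x$, and $\operatorname{Fix}f$ is the set of equilibria.

**2.1. Rules.** A *rule* selects $x^t$ as a Borel function of $p^0,\dots,p^{t-1}$ and of a private random seed independent of the shocks. It may depend on $G$, but not on $f$. It also issues a *report* $z^t\in X$, computed from the same data and without effect on prices. It *succeeds* if $z^t$ converges to an equilibrium. The rules of Section 3 have $z^t=x^t$. Allowing separate reports strengthens the lower bounds, since the rule may then experiment freely with $x^t$.

**2.2. Prices and graphs.** We have $h_n\ge0$ at $x_n=0$ and $h_n\le0$ at $x_n=1$. If $n$ has no loop, $h_n$ is strictly decreasing in $x_n$. It then has a unique zero $a_n$ in that variable. This zero is a continuous function of the forecasts $x_m$ with $m\to n$, and $h_n$ has the sign of $a_n-x_n$.

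Under (A) each cycle is a strong component that no arc enters. This is why (A) implies (B).

**2.3. Uncertainty.** Section 3 allows arbitrary shocks. For the lower bounds, fix any probability density on $[-\frac18,\frac18]$ with mean zero, and let the coordinates of $\xi$ be independent with that density. The rule may know it. An *additive market* has
$$p(x,\xi)=f(x)+\xi,\qquad f:X\to[\tfrac18,\tfrac78]^N\text{ continuous}.$$
Given a rule, $P_f$ denotes probability in this market. Two additive markets are *$(T,\eta)$-close* if their probabilities differ by at most $\eta$ on every event determined by the seed and the first $T$ prices.

Let $\kappa(r)$ be the largest total variation distance between the laws of $\xi$ and $\xi+a$ for $|a|\le r$. Translation is continuous in $L^1$, so $\kappa(r)\to0$ as $r\to0$.

**Lemma 1.** *If $|f-f'|\le r$ outside a Borel set $W$, then $f$ and $f'$ are $(T,\eta)$-close with*
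$$\eta=T\kappa(r)+P_f(x^t\in W\text{ for some }t<T).$$

**Proof.** Use the same seed in both markets. While the histories agree, so do the forecasts. If the common forecast is outside $W$, couple the next prices so that they differ with probability at most $\kappa(r)$. □

For Borel $J\subset X$ put
$$E(J,k):=\{z^t\in J\text{ for all }t\ge k\}.$$
Such events are disjoint when the sets $J$ are. We use three observations, in which additive markets carry the uniform norm.

**(O1)** The set of $f$ with $P_f(E(J,k))<\delta$ is open. Indeed, by Lemma 1 this probability is a decreasing limit of continuous functions of $f$.

**(O2)** A relatively open set containing $\operatorname{Fix}f$ contains $\operatorname{Fix}f'$ for all $f'$ near $f$. This follows from compactness.

**(O3)** Suppose $q$ relatively open sets $J$ cover $\operatorname{Fix}f$, and $P_f(E(J,k))<\delta$ for each of them and all $k$. Then the success probability is at most $q\delta$.

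**2.4. Flexible families.** Both lower bounds exploit the same asymmetry. A connected equilibrium set can be shrunk by a small perturbation, and it can be restored without the rule noticing before any given date.

**Definition 1.** *Let $\mathcal M$ be a complete metric space whose points label additive markets, continuously in the uniform norm. Let subsets $\mathcal M_\sigma$ be indexed by types $\sigma$, partially ordered by refinement. The family is **flexible** if:*

**(F1)** *When $\tau$ refines $\sigma$, every open ball meeting $\mathcal M_\sigma$ meets $\mathcal M_\tau$.*

**(F2)** *Every open ball $B$ meeting $\mathcal M_\sigma$ contains an open ball $B'$ meeting $\mathcal M_\sigma$ with the following property. For all $\tau$ refining $\sigma$, all $T$, and all $\eta>0$, each market in $B'\cap\mathcal M_\tau$ is $(T,\eta)$-close to some market in $B\cap\mathcal M_\sigma$.*

All balls below are open.

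**Lemma 2.** *(Trapped probability stays trapped) In a flexible family, suppose $P(E(J,k))\ge\delta$ throughout a nonempty set $B\cap\mathcal M_\sigma$. Then, with $B'$ as in (F2), the same inequality holds throughout $B'\cap\mathcal M_\tau$ for every $\tau$ refining $\sigma$.*

**Proof.** By (F2), such a market gives the event $\{z^t\in J\text{ for }k\le t\le T\}$ probability at least $\delta-\eta$. Let $\eta\to0$ and then $T\to\infty$. □

## 3. CONVERGENCE

Assume (B). In each strong component that contains a cycle, choose one good lying on all its cycles, and call it a *hub*. The other goods have no loops, and they can be ordered so that all arcs between them point forward.

Given values $y=(y_n)$ for the hubs, solve $x_n=a_n$ for the other goods in that order. This defines a continuous map $y\mapsto\gamma(y)\in X$. For a hub $n$, the function
$$\varphi_n(y):=h_n(\gamma(y))$$
depends only on $y_n$ and on the hubs *upstream* of $n$, meaning the other hubs from which $n$ can be reached. If all $\varphi_n(y)$ vanish, then $\gamma(y)$ is an equilibrium.

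The rule runs in stages $j=1,2,\dots$, with all forecasts and stored values initially zero. It is built from two operations.

*Tests.* Draw independent thresholds $\theta_j$, uniform on $[1/j,2/j]$. To *test* good $n$ in stage $j$, hold the forecast $x$ fixed for $k_j$ periods and average $p_n-x_n$. Return $+$ if the average exceeds $\theta_j$, return $-$ if it is below $-\theta_j$, and return $0$ otherwise. The test is *accurate* if the average differs from $h_n(x)$ by less than
$$\eta_j:=\frac{2^{-j-2}}{jN|\Gamma_j|},\qquad\Gamma_j:=X\cap(\mathbb Z/j!)^N.$$
An accurate test never returns a nonzero sign other than that of $h_n(x)$. It does return that sign when $|h_n(x)|>3/j$.

*Brackets.* Let $n$ be a non-hub, and freeze the other forecasts. A *right sweep* tests $n$ and raises $x_n$ by $1/j$, repeatedly, until a test returns $-$ or $x_n=1$. A *left sweep* lowers $x_n$ in the same way until a test returns $+$ or $x_n=0$. All moves are truncated to $[0,1]$. To *bracket* $n$, start where its previous bracketing ended, and sweep right, left, and right. The bracket is the interval between the last two stopping points.

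Each hub $n$ holds a trial value $y_n^j$. Stage $j$ consists of three steps.

1. For each hub $n$, set $x_n=y_n^j$ and $J_n=\{y_n^j\}$.
2. Take the non-hubs $n$ in order. For each way of placing the forecasts $x_m$, $m\to n$, at endpoints of $J_m$, bracket $n$. Let $J_n$ be the smallest interval containing these brackets.
3. For each hub $n$, test $n$ at each such placement of endpoints. If all tests return $+$, raise its trial value by $1/j$. If all return $-$, lower it by $1/j$. Otherwise keep it. Again truncate to $[0,1]$.

A hub updated in this way is *free*. We also allow a hub to be *pinned* at a rational $q\in[0,1]$, which means that $y_n^j=\lfloor jq\rfloor/j$ regardless of the tests.

All forecasts in stage $j$ lie in $\Gamma_j$, and the number of tests is bounded in terms of $j$ and $N$. By Hoeffding's inequality we can fix $k_j$ so that, given the seed and the past, all tests in stage $j$ are accurate with probability at least $1-2^{-j-1}$. Hence almost surely only finitely many tests are inaccurate. Moreover, given the seed, none is inaccurate with probability at least $\frac12$.

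**Lemma 3.** *Suppose only finitely many tests are inaccurate.*

*(i) There are $e_j\to0$ such that in stage $j$ every point of $J_n$ is within $e_j$ of $\gamma_n(y^j)$. At late stages each bracket contains the corresponding zero $a_n$.*

*(ii) If $y^j\to y$, then $x^t\to\gamma(y)$.*

*(iii) Let $n$ be a free hub whose upstream trial values converge. Let $\varphi$ be $\varphi_n$ as a function of $y_n$, with the upstream hubs at their limits. Then either $y_n^j$ converges to a zero of $\varphi$, or $\varphi$ vanishes on the nonempty interval $(\liminf y_n^j,\limsup y_n^j)$.*

**Proof.** Let $d_j$ be the supremum of $|x_n-a_n|$ over non-hubs $n$ and points $x$ with $|h_n(x)|\le3/j$. Compactness gives $\varepsilon_j:=d_j+1/j\to0$.

With accurate tests, a right sweep stops only at a point $\ge a_n$, and it stops as soon as $x_n>a_n+d_j$. So it ends between $a_n$ and the larger of its starting point and $a_n+\varepsilon_j$. Left sweeps are symmetric. Consequently the second sweep ends in $[a_n-\varepsilon_j,a_n]$ and the third in $[a_n,a_n+\varepsilon_j]$. Induction along the order and uniform continuity of the $a_n$ give (i).

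Every point visited during a bracketing is within $\varepsilon_j$ of the segment joining its starting point to the current zero. If $y^j\to y$, both ends of this segment tend to $\gamma_n(y)$. So do the endpoints of $J_n$. This proves (ii).

For (iii) we use the classical crossing argument [8], [10]. Suppose $\varphi(r)>0$, which forces $r<1$. By (i), at late stages the trial value rises by $1/j$ whenever it is near $r$. As the steps tend to zero, it cannot cross $r$ downwards infinitely often. As $\sum1/j=\infty$, it cannot converge to $r$. The case $\varphi(r)<0$ is symmetric. □

It remains to deal with intervals of zeros. Under (A) the rule comes to a halt inside them, because the responses are then necessarily monotone and the brackets become reliable.

**Theorem 1.** *(Almost sure convergence) If $G$ satisfies (A), the rule with all hubs free makes $x^t$ converge almost surely to an equilibrium in every market of $M(G)$.*

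**Proof.** Fix an outcome with finitely many inaccurate tests. Consider a cycle $1\to2\to\dots\to L\to1$ with hub $1$. No arc enters it, so it has no upstream hubs. By Lemma 3 it suffices to exclude that $\varphi$ vanishes on a nonempty interval $U=(\liminf y_1^j,\limsup y_1^j)$.

Suppose it does, and fix a nondegenerate compact interval $V\subset U$. The trial value enters $V$ infinitely often. We show that at late stages it does not move when it is in $V$. It is then eventually constant, a contradiction.

If $L=1$, then $h_1=0$ at the tested point, so the test returns $0$.

If $L\ge2$, good $1$ has no loop. On the cycle we have $\gamma_1(s)=s$ and $\gamma_n=a_n\circ\gamma_{n-1}$ for $2\le n\le L$, and
$$a_1(\gamma_L(s))=s\quad\text{for }s\in U.$$
Each $\gamma_n$ is therefore injective on $U$, and $U_n:=\gamma_n(U)$ is an open interval. The next response, $a_{n+1}$ for $n<L$ and $a_1$ for $n=L$, is injective on $U_n$ and hence monotone there.

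Let $s=y_1^j\in V$ with $j$ large. Lemma 3(i) gives $J_n\subset U_n$ for all $n\le L$. If $\gamma_{n-1}(s)\in J_{n-1}$, monotonicity puts $\gamma_n(s)$ between the values of $a_n$ at the endpoints of $J_{n-1}$. Both values lie in $J_n$, so $\gamma_n(s)\in J_n$.

By induction $\gamma_L(s)\in J_L$. Thus $s$ lies between the values of $a_1$ at the endpoints of $J_L$. The tests of good $1$ cannot all return $+$, nor all return $-$. □

Under (B) alone, the rule can guess a rational point in each interval of zeros. One difficulty is that the guess might alter the noise, and thereby the upstream limits on which its correctness depends. The random thresholds prevent this. They are a standard device for making statistical procedures reproducible [12].

**Theorem 2.** *(Convergence with positive probability) If $G$ satisfies (B), there is a rule under which, in every market of $M(G)$, the forecasts $x^t$ converge to an equilibrium with positive probability.*

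**Proof.** A *plan* declares each hub free or pins it at a rational. There are countably many plans. The rule draws one independently of $\theta=(\theta_j)$, giving each plan positive probability.

Fix a market. For a plan and a sequence $\theta$, define the *exact run* by using $h_n(x)$ in place of the average in every test. In this run the trial values of a hub depend only on $\theta$ and on the plan for that hub and those upstream.

For every $\theta$, some plan makes the exact run converge to an equilibrium. To see this, treat the hubs one at a time, upstream ones first. If the present hub converges when free, leave it free. Otherwise Lemma 3(iii) supplies a rational zero of $\varphi$, at which we pin it. Hubs already treated are unaffected. Lemma 3(ii) then gives the assertion.

Call $\theta$ *separated* if, for every $j$, the threshold $\theta_j$ is at distance at least $\eta_j$ from all the numbers $|h_n(x)|$ with $x\in\Gamma_j$. This fails with probability at most
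$$\sum_jN|\Gamma_j|\cdot2j\eta_j=\tfrac12.$$
Hence one plan makes the exact run converge to an equilibrium for a set of separated $\theta$ of positive probability. Given that plan and such a $\theta$, all tests are accurate with probability at least $\frac12$. Accurate tests then return the same answers as exact ones, so the actual run is the exact run. □

## 4. NON-CONVERGENCE

We first show that one outside influence on a cycle destroys every uniform guarantee. The nested-ball arguments are in the spirit of the category methods used for limits of statistical tests [6].

**Theorem 3.** *(No uniform chance of success) Suppose $G$ violates (A). For every rule and every $\varepsilon>0$ there is an additive market in $M(G)$ where the rule succeeds with probability less than $\varepsilon$. The market can be chosen so that its own-price derivatives are continuous and at most $1$, and $\dot x=h(x)$ has unique integral curves.*

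**Proof.** Let good $1$ lie on a cycle and have at least two incoming arcs. Take a shortest cycle $1\to\dots\to L\to1$ through it, and an arc $w\to1$ with $w\ne L$. By minimality, $w$ is not on the cycle.

*The family.* Let $\mathcal G$ be the closed convex set of $g\in C^1[0,1]$ with $\frac18\le g\le\frac78$ and $0\le g'\le1$. The types are the nondegenerate compact intervals $I\subset[\frac14,\frac34]$, and subintervals are refinements. Define $g_I\in\mathcal G$ by
$$g_I(s)=s\ \text{ on }I,\qquad g_I'(s)=\max\{0,\,1-8\operatorname{dist}(s,I)\}.$$
Its fixed set is $I$. Put $\psi:=g_{[1/4,3/4]}$.

Let $\mathcal M:=C([0,1],\mathcal G)\times[\frac14,\frac34]$. The point $(\Phi,c)$ labels the market
$$f_1(x)=\Phi(x_w)(x_L),\qquad f_n(x)=\psi(x_{n-1})\ \ (2\le n\le L),\qquad f_w(x)=c,$$
with all other coordinates equal to $\frac12$. These markets lie in $M(G)$ and have the stated own-price derivatives. Integral curves are unique, because $x_w$ solves a linear equation and the field is Lipschitz in the other variables.

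Let $\mathcal M_I$ consist of the points for which $g:=\Phi(c)$ has fixed set exactly $I$. It contains those with $\Phi\equiv g_I$. In a market of $\mathcal M_I$ every equilibrium has $x_1\in I$. Indeed, $x_1>\max I$ implies $g(\psi^{L-1}(x_1))\le g(x_1)<x_1$, and the other side is symmetric.

*Flexibility.* For (F1), let $I'\subset I$ and replace $\Phi$ by $(1-\eta)\Phi+\eta g_{I'}$ with $\eta>0$ small. Since $s-g(s)$ is nondecreasing and vanishes on $I'$, the new fixed set is $I'$.

For (F2), fix $(\Phi_0,c_0)\in B\cap\mathcal M_I$ and put $g:=\Phi_0(c_0)$. Consider a nearby point $(\Phi,c)$, with market $f$. Choose $c'\in[\frac14,\frac34]$ near $c$ such that $P_f(x_w^t=c')=0$ for all $t$. Only countably many values are excluded. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ at $c'$, and zero at distance $r$ or more from $c'$. Put
$$\Phi'(s):=(1-\chi(s))\Phi(s)+\chi(s)g.$$
Then $(\Phi',c')\in\mathcal M_I$. Outside the slab $|x_w-c'|<r$, its market differs from $f$ by $|c'-c|$. Taking first $c'-c$ and then $r$ small makes the two markets $(T,\eta)$-close, by Lemma 1.

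The distance between the two labels is at most $\|\Phi(c)-g\|_{C^1}$ plus an arbitrarily small amount. This norm tends to zero as $(\Phi,c)\to(\Phi_0,c_0)$. So (F2) holds with $B'$ a small ball about $(\Phi_0,c_0)$.

*Trapping.* Put $\delta:=\varepsilon/3$. We proceed in rounds, maintaining a type $I$, a ball $B$ meeting $\mathcal M_I$, and an open set $O\supset I$, initially $\mathbb R$.

Cover $I$ by two open intervals $O_1,O_2\subset O$ such that the closure of each misses an endpoint of $I$. Put $J_i:=\{x\in X:x_1\in O_i\}$. By (O2), shrink $B$ about a point of $\mathcal M_I$ so that $J_1\cup J_2$ contains the equilibria of all its markets.

Suppose that for all $i,k$ and every ball $B'\subset B$ meeting $\mathcal M_I$, some point of $B'\cap\mathcal M_I$ has $P(E(J_i,k))<\delta$. Run through all pairs $(i,k)$. Each time, use (O1) to pass to a ball about such a point on which the inequality persists. Keep its closure inside the previous ball, and let the radii tend to zero. The balls shrink to a market where, by (O3), success has probability at most $2\delta<\varepsilon$. In this case we are done.

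Otherwise, some $E(J_i,k)$ has probability at least $\delta$ throughout a nonempty set $B'\cap\mathcal M_I$. Record this event, and replace $B$ by the ball given by Lemma 2. Replace $I$ by a nondegenerate compact subinterval missing $\overline{O_i}$, and replace $O$ by $O\setminus\overline{O_i}$. By (F1) we can begin another round.

The recorded events are disjoint, and each has probability at least $\delta$ throughout the current nonempty set $B\cap\mathcal M_I$. So the second case occurs at most $1/\delta$ times. □

To reach probability zero we must meet the demands of all $\delta$ at once. An interval leaves no room for that, but a connected planar set does. We use the set $(C\times I)\cup(I\times C)$ from the Orevkov–Baigger construction [1], [17], as described in [3], and we reserve one binary digit for each demand.

**Theorem 4.** *(Almost sure failure with two goods) Let $N=2$. For every rule there is an additive market in which it succeeds with probability zero.*

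**Proof.** Put $I:=[\frac14,\frac34]$ and $Q:=(\frac18,\frac78)^2$. Let $C\subset I$ be a Cantor set of Lebesgue measure zero, identified with $\{0,1\}^{\mathbb N}$. A type $\sigma$ prescribes finitely many digits, and it is refined by prescribing more. Let $C_\sigma$ be the corresponding part of $C$, and set
$$K_\sigma:=(C_\sigma\times I)\cup(I\times C_\sigma).$$
This set is compact, connected, and of area zero.

Let $\mathcal M$ be the space of pairs $(f,u)$, where $f$ is an additive market and $u\in\mathbb R^2$ has $|u|\le\frac1{16}$. Let $\mathcal M_\sigma$ consist of the pairs with
$$f(X)\subset Q,\qquad|u|<\tfrac1{16},\qquad\operatorname{Fix}f=K_\sigma+u.$$
It is nonempty. Take $u=0$ and $q\in K_\sigma$, and put $h(x)=\min\{1,100\operatorname{dist}(x,K_\sigma)\}(q-x)$.

For compact $K\subset Q$ and small $r>0$, *cutting off along $K$* means multiplying $h$ by $\min\{1,\operatorname{dist}(x,K)/r\}$. This adds $K$ to the equilibria and preserves $f(X)\subset Q$. It changes $f$ only within distance $r$ of $K$, and there by at most $|h|$.

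*Step 1: (F1).* Let $(f,u)\in\mathcal M_\sigma$, let $\tau$ refine $\sigma$, and let $0<\eta<\frac1{64}$. Choose $r<\frac1{64}$ such that $|h|<\eta$ on the open $r$-neighbourhood $U$ of $K_\sigma+u$. This neighbourhood is connected.

By polynomial approximation and Sard's theorem there is $\tilde h$, within $\eta$ of $h$, that has finitely many zeros, all in $U$, and satisfies $x+\tilde h(x)\in Q$ on $X$. Compactly supported homeomorphisms of a connected planar open set can carry any finite list of distinct points to any other of the same length [15]. So some homeomorphism $\Psi$ of $X$, equal to the identity off $U$, carries these zeros into $K_\tau+u$.

The field $\tilde h\circ\Psi^{-1}$ equals $\tilde h$ off $U$, has norm below $2\eta$ on $U$, and vanishes only at points of $K_\tau+u$. Since $r+2\eta<\frac1{16}$, the corresponding map still takes values in $Q$. Cut it off along $K_\tau+u$. The result, paired with $u$, lies in $\mathcal M_\tau$ and is within $3\eta$ of $f$.

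*Step 2: (F2).* Let $(f,u)\in\mathcal M_\tau$, with $\tau$ refining $\sigma$. Let $\pi$ be the coordinatewise projection onto the unit square, and put
$$f_v(x):=f(\pi(x-v))+v.$$
For small $v$ we have $(f_v,u+v)\in\mathcal M_\tau$, and $f_v\to f$ uniformly as $v\to0$.

Since $K_\sigma$ has area zero, Fubini's theorem shows that for almost every $v$,
$$P_f(x^t\in K_\sigma+u+v)=0\quad\text{for all }t.$$
Choose such a $v$, and cut off $f_v$ along $K_\sigma+u+v$ to obtain $f'$. Then $(f',u+v)\in\mathcal M_\sigma$. Taking first $v$ and then the cutoff radius small makes $f$ and $f'$ $(T,\eta)$-close, by Lemma 1.

The distance between the two labels exceeds $\max_{K_\sigma+u}|h|$ by at most an arbitrarily small amount. This maximum is continuous in $(f,u)$ and vanishes on $\mathcal M_\sigma$. So (F2) holds with $B'$ a small ball about any point of $B\cap\mathcal M_\sigma$.

*Step 3: one demand.* Say that a type *avoids* a set of digits if it prescribes none of them.

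**Claim.** *Let $B$ meet $\mathcal M_\sigma$, let $\sigma$ avoid a finite set $R$, and let $\delta>0$. There are a digit $b\notin R$, a refinement $\tau$ of $\sigma$ avoiding $R\cup\{b\}$, a ball $B^*\subset B$ meeting $\mathcal M_\tau$, and four relatively open sets $J\subset X$ such that:*

*(a) the four sets cover the equilibria of every market in $B^*$;*

*(b) if $\tau'$ refines $\tau$ and avoids $R\cup\{b\}$, and a ball $B'\subset B^*$ meets $\mathcal M_{\tau'}$, then for each of the four sets $J$ and each $k$, some point of $B'\cap\mathcal M_{\tau'}$ has $P(E(J,k))<\delta$.*

We proceed in rounds, maintaining $\sigma$, $B$, and open sets $O_1,O_2\subset\mathbb R$ such that $C_\sigma+u_i\subset O_i$ for all $(f,u)\in B$. Initially $O_i=\mathbb R$.

Choose a digit $b\notin R$ not prescribed by $\sigma$. It splits $C_\sigma$ into two disjoint compact sets $C^0$ and $C^1$. Pick $(f,u)\in B\cap\mathcal M_\sigma$. For $i=1,2$, choose disjoint open sets $O_i^0,O_i^1\subset O_i$ with $C^a+u_i\subset O_i^a$ for $a=0,1$. The four sets
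$$J_i^a:=\{x\in X:x_i\in O_i^a\}$$
cover $K_\sigma+u$. Shrink $B$ about $(f,u)$ so that the inclusions $C^a+u_i\subset O_i^a$ and, by (O2), property (a) hold throughout it.

If (b) holds with $\tau=\sigma$ and $B^*=B$, stop. Otherwise some $E(J_i^a,k)$ has probability at least $\delta$ throughout a nonempty set $B'\cap\mathcal M_{\tau'}$, with $B'$ and $\tau'$ as in (b). Record this event, and replace $B$ by the ball given by Lemma 2. Let the new $\sigma$ be $\tau'$ with digit $b$ set to $1-a$. Replace $O_1,O_2$ by $O_1^{1-a},O_2^{1-a}$. By (F1) we can begin another round.

Recorded events with the same index $i$ are disjoint. All recorded events have probability at least $\delta$ throughout the current nonempty set $B\cap\mathcal M_\sigma$. So at most $2/\delta$ events are recorded, and the Claim follows.

*Step 4: all demands.* Start with the empty type, $R=\emptyset$, and any ball meeting the corresponding $\mathcal M_\sigma$. At step $l=1,2,\dots$ apply the Claim with $\delta=1/l$. Pass to the resulting type and ball, and add $b$ to $R$. Reserved digits are never prescribed afterwards, so property (b) from every step remains available.

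Still in step $l$, use (b) and (O1) finitely many times to shrink the ball, keeping it in contact with the current type, until
$$P(E(J,k))<1/l'$$
throughout the ball for all $l'\le l$, all $k\le l$, and all four sets $J$ from step $l'$. Make its radius at most $1/l$ and its closure lie inside the preceding ball.

The balls shrink to one market. By (a) and (O3), its success probability is at most $4/l$ for every $l$. □

Finally, every graph violating (B) can carry an arbitrary two-good market. The graph supplies disjoint paths, and generic linear responses transmit both forecasts along them, as in linear network coding [13].

**Theorem 5.** *(Almost sure failure with any number of goods) Suppose $G$ violates (B). For every rule there is an additive market in $M(G)$ in which it succeeds with probability zero. In this market $f_n$ does not depend on $x_n$ whenever $n$ has no loop.*

**Proof.** Work first inside a strong component in which no good lies on all cycles. Let $\mathcal C(n)$ be the set of cycles through $n$. Among these sets there are two distinct maximal ones, $\mathcal A$ and $\mathcal B$, since a unique maximal one would contain every cycle. Put
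$$U:=\{n:\mathcal C(n)=\mathcal A\},\qquad V:=\{n:\mathcal C(n)=\mathcal B\}.$$
Let good $1$ be the end of a shortest path from $V$ to $U$, and good $2$ the end of a shortest path from $U$ to $V$. A cycle in $\mathcal B\setminus\mathcal A$ visits all of $V$ and none of $U$. Hence there is a path from $2$ to $1$ meeting $U$ only at its end. Symmetrically, there is a path from $1$ to $2$ meeting $V$ only at its end.

*Disjoint paths.* Let $T_1$ be the set of goods in the component with an arc to $1$. Delete the arcs entering $1$ or $2$. We claim that two vertex-disjoint paths, possibly of length zero, lead from $\{1,2\}$ to $T_1$.

If not, Menger's theorem gives a good $w$ lying on every path from $\{1,2\}$ to $T_1$. Every original cycle through $1$ contains such a path, so $\mathcal C(w)\supset\mathcal C(1)$. Maximality gives $w\in U$. But the above path from $2$ to $1$, without its last arc, leads to $T_1$ and misses $U$. This proves the claim. The same holds for the set $T_2$ of goods in the component with an arc to $2$.

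*Linear responses.* For all goods $n>2$ put
$$f_n(x):=\tfrac12+\sum_{m\to n,\ m\ne n}\omega_{mn}\,(x_m-\tfrac12).$$
When this linear system is nonsingular, the equations $x_n=f_n(x)$, $n>2$, express every $x_m-\frac12$ as a linear form in $(x_1-\frac12,x_2-\frac12)$. The coefficients are rational functions of the weights $\omega$.

Consider the determinant of the two forms at the ends of the disjoint paths to $T_1$. With weight one on these paths and zero elsewhere, the system is triangular and the determinant is $\pm1$. So it is a nonzero rational function of $\omega$. The same is true for $T_2$. We may therefore choose weights with $\sum_m|\omega_{mn}|\le\frac12$ for which both determinants are nonzero.

Then $f_n\in[\frac14,\frac34]$ for $n>2$. Moreover, for $i=1,2$ there is an affine map $A_i:X\to\mathbb R^2$, involving only forecasts of goods in $T_i$, such that $A_ix=(x_1,x_2)$ whenever $x_n=f_n(x)$ for all $n>2$.

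Given an additive two-good market $g$, complete the definition by
$$f_i(x):=g_i(\pi(A_ix)),\qquad i=1,2.$$
This market lies in $M(G)$ and has the stated own-price property. Each of its equilibria has $(x_1,x_2)\in\operatorname{Fix}g$.

*Simulation.* The given rule induces a two-good rule that does not depend on $g$. To simulate a period with forecast $x$, announce $\pi(A_1x)$ and keep the first price. Then announce $\pi(A_2x)$ and keep the second price. Generate the other prices from the seed. Since the noise coordinates are independent, the simulated prices have the law of $f(x)+\xi$.

Report the first two coordinates of the original report. Success in $f$ implies success in $g$, so Theorem 4 completes the proof. □

**Corollary 1.** *(The reach of the own-price condition) Consider markets with continuous expected prices.*

*(i) With two goods, one rule succeeds almost surely in all markets satisfying (2). Equilibria need not be isolated, and integral curves need not be unique.*

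*(ii) This fails if (2) is relaxed to $\partial f_1/\partial x_1\le1$, even with $f_2$ constant, continuous own-price derivatives, and unique integral curves. Every rule then has arbitrarily small success probability in some such market.*

*(iii) With three or more goods, every rule fails almost surely in some market having $\partial f_n/\partial x_n=0$ for all $n$.*

**Proof.** For (i), apply Theorem 1 to the two-cycle. For (ii), apply Theorem 3 to the graph with arcs $1\to1$ and $2\to1$; its proof makes $f_2$ constant. For (iii), apply Theorem 5 to the complete graph without loops, where each good is missed by some two-cycle. □

## 5. CONCLUDING REMARKS

The two-good theorem of [7] rests on the negative divergence of $h$. In Corollary 1(ii) that divergence is at most $-1$, and still no rule is reliable. Once equilibria need not be isolated, what matters is whether a feedback cycle receives an outside input, and whether a single good meets all the cycles of its component.

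The scope of the results should be kept in mind. The rules of Section 3 know the graph, are more elaborate than (1), and come with no rate of convergence. The markets of Section 4 depend on the rule, and their cross effects are only claimed to be continuous. The lower bounds concern convergence to one equilibrium, so they do not exclude approaching the set of equilibria. Noise also matters: with exact observations the exogenous mean in Corollary 1(ii) is revealed at once, and a one-good problem remains. We have not determined the corresponding classification for exact observations.
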